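# How Many Observations Determine the Order of a Function of a Finite Markov Chain?

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A stationary process $\{Y_t\}$ with values in $\mathbf r=\{1,\dots,r\}$ is observed. It is known to be a probabilistic function of an unobserved finite Markov chain $\{X_t\}$, and its *order* $n$ is the least number of states such a chain can have. Theorem 3.7 of Finesso and Baras [1] asserts that, for parameters in a set of full Lebesgue measure, maximizing the likelihood returns $n$ from some time $T_o$ on. A penalty has to be added (Remark 3.2), as was done in [2]. Consistency has since been proved without a prior bound on $n$ [3], [4], [5], optimal error exponents are known [5], and more general models have been treated [6], [7]. The constants in these results depend on the model in an unquantified way, so they do not tell how large $T_o$ is for a chain with $n$ states.

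The closest work on the dependence on $n$ concerns parameter estimation. Huang, Ge, Kakade and Dahleh [8] show that a Hankel matrix of words of length $O(\log n)$ generically has rank $n$. They bound the sample size in terms of its $n$-th singular value, and leave the analysis of that value open. Sharan, Kakade, Liang and Valiant [9] show that polynomially many samples suffice for certain sparse chains, but not for walks on dense regular graphs. The polynomial bounds of [10] need an alphabet that grows as a power of $n$.

We determine $T_o$ up to a polynomial factor, for every fixed $r\ge2$. For all but a vanishing fraction (in Lebesgue measure) of the models with $n$ states, a penalized likelihood estimator $\hat n_T$ that uses no prior information satisfies, with high probability,

$$(1.1)\qquad T_o=n^{\,2\log_r n+O(1)}.$$

We also find its whole path. Up to constant factors, and simultaneously for all $T\ge n$,

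$$(1.2)\qquad \hat n_T\asymp m(T):=\min\{n,\ r^{\log T/(2\log n)}\}.$$

No estimator can improve on (1.1) or (1.2) without overestimating the order of smaller models. In section 2 we measure how far a typical model is from the models of each smaller size. In section 3 we deduce the main result, Theorem 3.6.

Throughout, $C$ and $c$ are positive constants that depend only on $r$ and may change from line to line. Norms are Euclidean or operator norms, and $\sigma_q$ is the $q$-th largest singular value. We write $e$ for the column of ones, $J=ee^\top/n$, $Q=I-J$ and $\tau=\frac1n\mathrm{tr}$. The space of row vectors $x$ with $xe=0$ is $V$.

## 2. The class of models

**Definition 2.1** $\Theta_k$ is the set of $\theta=(A,B,\pi)$ with $A\in\mathbb R^{k\times k}$, $B\in\mathbb R^{k\times r}$, $\pi\in\mathbb R^k$ stochastic and $\pi A=\pi$. With $B_a=\mathrm{diag}(b_{1a},\dots,b_{ka})$, the probability of a word $w$ of length $t$ is

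$$p_\theta(w)=\pi B_{w_1}AB_{w_2}\cdots AB_{w_t}e .$$

**Definition 2.2** Let $A$ be positive, let $\Delta_\pi=\mathrm{diag}(\pi)$, and let $A^*=\Delta_\pi^{-1}A^\top\Delta_\pi$ be the time reversal. For $u,v\in\mathbf r^L$ put

$$H_L(u,v)=p_\theta(uv),\quad O_L(i,v)=P[Y_1^L=v|X_1=i],\quad O_L^*(i,u)=P[Y_1^L=u|X_L=i].$$

Up to the order of its columns, $O_L^*$ is the matrix $O_L$ of $(A^*,B)$, and

$$(2.1)\qquad H_L=(O_L^*)^\top\Delta_\pi A\,O_L .$$

A point of $\Theta_k$ is *regular* if $A$ and $B$ are positive, $A$ is invertible, some $B_a$ has distinct diagonal entries, and some $H_L$ has rank $k$. This is equivalent to the definition in [1], whose rank condition goes back to Gilbert [11]. Regular points have order $k$, and they have full measure [1], [8].

**Definition 2.3** Let $\mu_n$ be normalized Lebesgue measure on the pairs $(A,B)$ with $n$ states. A property holds *typically* if its probability under $\mu_n$ tends to 1 as $n\to\infty$.

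In the rest of this section $n$ is large. We realize $A$ as $a_{ij}=\xi_{ij}/\sum_l\xi_{il}$, with independent standard exponential variables $\xi_{ij}$, and set

$$W=n^{-1/2}(\xi_{ij}-1),\qquad G=\sqrt n\,(A-J),\qquad G^*=\sqrt n\,(A^*-J).$$

**Lemma 2.4** Typically:

i) $\|W\|\le3$, $a_{ij}\ge n^{-4}$, $n\pi_j=1+O(n^{-1/3})$ and $\|A-e\pi\|\le Cn^{-1/2}$.

ii) $\|G\|,\|G^*\|\le C$, and $QG-QWQ$ and $QG^*-QW^\top Q$ have norm $O(n^{-1/3})$.

iii) $p_\theta(a)\ge1/(2r)$ for each letter $a$, and no interval of length $1/(10r)$ contains more than $n/5$ of the $b_{i1}$.

iv) The span of the $B_a$ has a basis $D_1,\dots,D_r$ with $\tau(D_aD_b)=\delta_{ab}$, and the change of basis is bounded by $C$ in both directions.

*Proof.* The norm of a square matrix of i.i.d. centered entries with variance 1 and finite fourth moment, divided by $\sqrt n$, tends to 2 [12]. So $\|W\|\le3$. Also $P[a_{ij}<t]\le nt$. By Bernstein's inequality, all row and column sums of $(\xi_{ij})$ are $n+O(n^{2/3})$. Since $A-J=AQ$, it follows that $G=WQ+O(n^{-1/3})$ in norm.

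The identity $\pi-e^\top/n=\pi(A-J)$ gives $\|\pi\|\le2n^{-1/2}$, and then $\|\pi-e^\top/n\|\le C/n$. The estimate of $\pi_j$ follows from
$$\pi=e^\top A/n+(\pi-e^\top/n)(A-J).$$
The matrix $N:=A-e\pi$ equals $(I-e\pi)(A-J)$, so $\sqrt nN=QWQ+O(n^{-1/3})$. Moreover
$$G^*=\sqrt n(e\pi-J)+\sqrt n\,\Delta_\pi^{-1}N^\top\Delta_\pi ,$$
where the first term is bounded and is annihilated by $Q$ on the left. This proves i) and ii).

The rows of $B$ are i.i.d. with mean $(1/r,\dots,1/r)$ and a nonsingular matrix of second moments, and $b_{i1}$ has density at most $r-1$. The law of large numbers and the Glivenko–Cantelli theorem give iii) and iv). ∎

We regard words as orthonormal monomials in $r$ noncommuting letters. For a formal series $g$, $[g]_L$ is its part of degree at most $L$.

**Definition 2.5** For a nonempty word $w$ of length $t$, a row $x$ and a column $\alpha$, put

$$M(w)=D_{w_1}GD_{w_2}\cdots GD_{w_t},\qquad g_{x,\alpha}=\sum_{w\ne\emptyset}(xM(w)\alpha)\,w .$$

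Define the linear map $K_L$ on $V$ by $xK_L=[g_{x,e}]_L$.

We only use $L\le2\log_rn$, so that factors $C^L$ are bounded powers of $n$. Write $\partial_E$ for the derivative with respect to $A$ in a direction $E$ with $Ee=0$. The product rule gives

$$(2.2)\qquad x\,\partial_EK_L=[g_{x,\alpha}\,g_{\gamma,e}]_L\qquad\text{for }E=\alpha\gamma/\sqrt n,\ \gamma\in V.$$

We shall show that, when $xK_L$ is small, the left side of (2.2) is close to the image of $K_L$. That image is then nearly closed under certain multiplications, which forces it to be large. The next two lemmas supply the multipliers. Their proofs apply equally to $G^*$, with $W^\top$ in place of $W$.

**Lemma 2.6** There are $c_0,c_1>0$ such that typically the following holds. Let $1\le s\le s_0:=\lfloor c_0\log n\rfloor$, and let $x_1,x_2,\dots$ be an orthonormal basis of a subspace of $\mathbb R^n$ of codimension at most $3c_1n$. Then there is a space $\mathcal L$ of homogeneous polynomials of degree $s$, with $\dim\mathcal L\ge r^s/2$, each element of which has the form

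$$\ell=\sum_i[g_{x_i,\alpha_i}]_s,\qquad \sum_i\|\alpha_i\|\le2\|\ell\|.$$

*Proof.* Put $S_t=\sum_{|u|=t}M(u)M(u)^\top$. We first show that typically

$$(2.3)\qquad\big(\tau(M(w)M(u)^\top)\big)_{|w|,|u|\le s_0}\succeq\tfrac34I,\qquad\tau(S_t^2)\le Cr^{2t}\quad(t\le s_0).$$

We use the method of Schwinger–Dyson equations (see [13]), conditionally on $B$. Consider products $F$ of at most $10s_0$ factors $W,W^\top,D_a$. Write $\approx$ for equality up to $C^{s_0}n^{-1/2}$, with $C$ independent of $c_0\le1$.

The product exponential law satisfies $\mathrm{Var}\,f\le4\mathbb E\|\nabla f\|^2$, and its 1-Lipschitz functions have exponential tails with absolute constants [14]. Since $\|W\|$ is $n^{-1/2}$-Lipschitz, $\mathbb E\|W\|^t\le C^t$ for $t=O(\log n)$. Consequently $\mathrm{Var}\,\tau(F)\le C^{s_0}n^{-2}$.

The identity $\mathbb E[(\xi-1)\varphi(\xi)]=\mathbb E[\xi\varphi'(\xi)]$ gives
$$\mathbb E\tau(WF)=n^{-3/2}\sum_{ij}\mathbb E[\xi_{ij}\,\partial F_{ji}/\partial\xi_{ij}].$$
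A factorization $F=F_1W^\top F_2$ contributes the mean of
$$n^{-2}\sum\xi_{ij}(F_1)_{jj}(F_2)_{ii}=\tau(F_1)\tau(F_2)+O(n^{-1/2}\|W\|\|F_1\|\|F_2\|).$$
A factorization $F=F_1WF_2$ contributes the mean of $n^{-2}\sum\xi_{ij}(F_1)_{ji}(F_2)_{ji}$, which is bounded by $n^{-1}(1+\sqrt n\|W\|)\|F_1\|\|F_2\|$. Hence

$$(2.4)\qquad\mathbb E\tau(WF)\approx\sum_{F=F_1W^\top F_2}\mathbb E\tau(F_1)\,\mathbb E\tau(F_2).$$

In particular, a product containing $W$ but not $W^\top$, or the reverse, has mean trace $\approx0$.

Let $Z=\Lambda_1W\cdots W\Lambda_t$ and $Z'=\Lambda_1'W\cdots W\Lambda'_{t'}$, where the $\Lambda_i,\Lambda_i'$ are products of matrices $D_a$. Apply (2.4) to the last $W$ in $ZZ'^\top$. Only the adjacent $W^\top$ contributes, so by induction

$$(2.5)\qquad\mathbb E\tau(ZZ'^\top)\approx\delta_{tt'}\prod_i\tau(\Lambda_i\Lambda_i').$$

Let $Z_u$ be $M(u)$ with $W$ in place of $G$. Then $\mathbb E\tau(Z_wZ_u^\top)\approx\delta_{wu}$.

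Next put $\phi(u,w)=\mathbb E\tau(Z_uZ_u^\top Z_wZ_w^\top)$. If $u$ is a letter $a$, (2.5) gives $\phi(a,w)\approx\tau(D_a^2D_{w_1}^2)\le C$. If $u=u'a$, apply (2.4) to the last $W$ of $Z_u$. There are three kinds of terms.

- The adjacent $W^\top$ contributes $\phi(u',w)$.
- The other factors $W^\top$ of $Z_u^\top$ contribute $\approx0$.
- The factor $W^\top$ of $Z_w^\top$ at a splitting $w=w'v$ contributes
$$\mathbb E\tau\big(Z_w(Z_uD_aZ_v)^\top\big)\ \mathbb E\tau(Z_{w'}^\top Z_{u'})\approx\delta_{w'u'}\,\tau(D_a^2D_{v_1}^2).$$

Thus $\phi(u,w)\le C(1+j)+C^{s_0}n^{-1/2}$, where $j$ is the length of the longest common prefix of $u$ and $w$. The sum of $1+j$ over $u,w\in\mathbf r^t$ is at most $2r^{2t}$.

By Chebyshev's inequality, each of the $O(r^{2s_0})$ traces considered is $\approx$ its mean, except with probability $1/n$. By Lemma 2.4, $G-W$ is a bounded matrix of rank at most 3 plus a matrix of norm $O(n^{-1/3})$. Replacing $W$ by $G$ therefore changes each trace by at most $C^{s_0}n^{-1/3}$. For small $c_0$, (2.3) follows.

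Now let $R=\sum x_i^\top x_i$ and $\Gamma=(\tau(RM(w)M(u)^\top))_{|w|,|u|\le s}$. The same matrix with $I-R$ in place of $R$ is positive semidefinite. By Cauchy–Schwarz and (2.3), its trace is
$$\sum_{t\le s}\tau((I-R)S_t)\le C\sqrt{c_1}\,r^s\le r^s/8$$
for small $c_1$. So at most $r^s/2$ of its eigenvalues exceed $1/4$, and at most $r^s/2$ eigenvalues of $\Gamma$ are below $1/2$.

Let $\mathcal L$ consist of the homogeneous polynomials of degree $s$ in the span of the remaining eigenvectors of $\Gamma$. Then $\dim\mathcal L\ge r^s/2$. Write $\ell\in\mathcal L$ as $\Gamma h$ with $\|h\|\le2\|\ell\|$, and put
$$\Phi=R\sum_u h_uM(u),\qquad \alpha_i=\Phi^\top x_i^\top/n.$$
For $|w|\le s$ we get $\sum_ix_iM(w)\alpha_i=(\Gamma h)_w=\ell_w$. Also $(\sum\|\alpha_i\|)^2\le\tau(\Phi\Phi^\top)=h^\top\Gamma h\le2\|\ell\|^2$. ∎

**Lemma 2.7** Typically, for every unit $x\in V$ there is a two-dimensional space $\mathcal L$ of homogeneous polynomials of degree 1, each element of which has the form
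$$\ell=[g_{x,\alpha}+g_{xG,\alpha'}]_1,\qquad \|\alpha\|+\|\alpha'\|\le C\|\ell\|.$$

*Proof.* We claim that, for a small constant $z>0$, typically

$$(2.6)\qquad\mathrm{dist}(yW,\ \mathbb R^S+\mathbb Re^\top)>z$$

for all index sets $S$ with $|S|\le n/5$ and all unit $y\in\mathbb R^S$.

Take $z$-nets of the unit sphere of $\mathbb R^S$ and of the ball of radius 3 in $\mathbb R^S+\mathbb Re^\top$. They give at most $(9/z)^{n/2}$ pairs $(y,y')$. If $\|W\|\le3$ and (2.6) fails, some pair has $\|yW-y'\|\le5z$. The coordinates of $yW$ are independent and log-concave with variance $1/n$, so their densities are at most $C\sqrt n$. A given pair therefore has probability at most $(Cz)^n$. The claim follows, since $2^n(9/z)^{n/2}(Cz)^n\to0$ for small $z$.

Let $\beta\in\mathbb R$ and $S=\{i:|b_{i1}-\beta|<1/(20r)\}$, so that $|S|\le n/5$. Put
$$\omega=\|x(B_1-\beta I)\|+\|xG(B_1-\beta I)\|.$$
Both $x$ and $xG$ lie within $20r\omega$ of $\mathbb R^S$, and $xG=xWQ+o(1)$. If $\omega$ were smaller than a suitable constant, the normalized restriction of $x$ to $S$ would violate (2.6). Thus $\omega\ge c$ for every $\beta$.

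The map $(\alpha,\alpha')\mapsto[g_{x,\alpha}+g_{xG,\alpha'}]_1$ has adjoint $h\mapsto(xD,xGD)$, where $D=\sum h_aD_a$. On the plane where $D=pI+qB_1$,
$$\|xD\|+\|xGD\|\ge\max(c|q|,|p|-|q|),\qquad \|h\|\le|p|+|q|.$$
So the second singular value of the map is at least a positive constant. Take for $\mathcal L$ the span of its first two singular vectors. ∎

The next lemma is a quantitative form of the idea, familiar from Terracini's lemma, that a generic linear relation may be differentiated. Derivatives are used in another way to bound singular values in [15].

**Lemma 2.8** Let $K$ be $K_L$, $H_L$ or $A$, viewed as a function of $A$ with $B$ fixed, and let $\eta\ge0$ be nonrandom. Outside the exceptional set of Lemma 2.4 and a further set of measure $1/n$, the following holds at both $A$ and $A^*$. If $\|x\|\le1$, $\|xK\|\le\eta$ and $Ee=0$, then there is $z$ with

$$(2.7)\qquad\|z\|\le n^C\|E\|,\qquad\|x\,\partial_EK-zK\|\le n^C\eta\|E\|.$$

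Here $C$ does not depend on $\eta$, and $x,z\in V$ when $K=K_L$. If moreover $\|y\|\le1$ and $\|Ky\|\le\eta$, then

$$(2.8)\qquad|x(\partial_EK)y|\le2n^C\eta\|E\|.$$

*Proof.* Let $\varphi$ be a rational function of degree at most $d$, smooth and bounded by 1 on the positive stochastic matrices. Fix $i$ and $j<n$, and condition on all entries of $A$ except $a_{ij}$ and $a_{in}$. Then $a_{ij}$ is uniform on an interval of length $a_{ij}+a_{in}$. On this interval $\varphi$ is constant or takes each value at most $d$ times, so its total variation is at most $2d$. Since $\mathbb E(a_{ij}+a_{in})^{-1}=n-1$, we obtain
$$\mathbb E|\partial_E\varphi|\le2dn\qquad\text{for }E=e_i(e_j-e_n)^\top,$$
where the $e_i$ are the coordinate columns. Every $E$ with $Ee=0$ is a combination of these directions, with coefficients bounded by $\|E\|$.

Let $\eta>0$, and let $\Pi(A)$ be the orthogonal projector on the row space of $\tilde K=[K,\ \eta I]$. It has at most $n^C$ entries, each bounded by 1. By Cramer's rule, the entries of $\Pi(A)$ and of $\Pi(A^*)$ are rational functions of $A$ of degree at most $n^C$, whatever $\eta$ is. By Markov's inequality, both maps have derivative at most $n^C$ at $A$, outside a set of measure $1/n$.

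Time reversal is an involution, and its derivative at $A^*$ is at most $n^C$. Indeed $\pi_j\ge1/(2n)$, and $\partial_E\pi=\sum_{t\ge0}\pi E(A^*)^t$, where $A^*$ contracts $V$ in $\ell^1$ by a factor $1-n^{-4}$. By the chain rule, $\|\partial_E\Pi\|\le n^C\|E\|$ at $A^*$ as well as at $A$.

Differentiate $\tilde K=\tilde K\Pi$, and write $x(\partial_E\tilde K)\Pi=z\tilde K$. This gives
$$(x\,\partial_EK-zK,\ -\eta z)=x\tilde K\,\partial_E\Pi .$$
Since $\|x\tilde K\|\le\sqrt2\eta$, (2.7) follows.

For $\eta=0$, take $\eta_k\downarrow0$. By Fatou's lemma, outside a set of measure $1/n$ the derivative bounds hold for infinitely many $k$. A limit point of the corresponding vectors $z$ satisfies (2.7). Finally, (2.8) is immediate from (2.7). ∎

**Definition 2.9** A space $\mathcal U$ of homogeneous polynomials of degree $L$ is *$(b,\eta)$-reachable* if for each $f\in\mathcal U$ there is $\gamma\in V$ with
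$$\|\gamma\|\le b\|f\|,\qquad \|\gamma K_L-f\|\le b\eta\|f\|.$$

**Lemma 2.10** Assume the conclusions of Lemma 2.4, and (2.7) for $K_{L+s}$ and $\eta$. Let $\mathcal U$ be $(b,\eta)$-reachable of degree $L$. Let $\mathcal L$ be a space of homogeneous polynomials of degree $s$, each of the form $\ell=\sum_i[g_{x_i,\alpha_i}]_s$ with
$$x_i\in V,\quad\|x_i\|\le1,\quad\|x_iK_{L+s}\|\le\eta,\quad\sum\|\alpha_i\|\le n\|\ell\|.$$
Then the span $\mathcal L\mathcal U$ of the products is $(n^Cb,\eta)$-reachable, with $C$ independent of $b$ and $\eta$. Its dimension is $\dim\mathcal L\cdot\dim\mathcal U$.

*Proof.* Take unit elements $\ell\in\mathcal L$ and $f\in\mathcal U$, and let $\gamma$ correspond to $f$. The series $g=\sum g_{x_i,\alpha_i}$ equals $\ell$ plus terms of degree greater than $s$. With $E_i=\alpha_i\gamma/\sqrt n$, (2.2) gives
$$\sum_ix_i\,\partial_{E_i}K_{L+s}=\ell f+[g\cdot(\gamma K_L-f)]_{L+s}.$$
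The coefficients of $[g]_{L+s}$ have $\ell^1$ norm at most $n^C$, so the last term has norm at most $n^Cb\eta$. By (2.7), the left side is within $n^Cb\eta$ of some $zK_{L+s}$ with $\|z\|\le n^Cb$.

Products of orthonormal bases of $\mathcal L$ and $\mathcal U$ form an orthonormal basis of $\mathcal L\mathcal U$, with at most $n^C$ elements. The claim follows by linearity. ∎

We can now bound the singular values of the Hankel matrices.

**Theorem 2.11** There are integers $L_1<L_2$, both equal to $\log_rn+O(1)$, such that typically:

i) $\sigma_q(H_L)\ge n^{-L-C}$ for $1\le L\le L_1$ and $q=\lceil cr^L\rceil$;

ii) $\sigma_n(H_{L_2})\ge n^{-L_2-C}$.

*Proof.* We use Lemma 2.8 for $O(\log n)$ nonrandom pairs $(K,\eta)$, so typically it holds for all of them. Put $L_1=\lfloor\log_r(c_1n)\rfloor$.

*Step 1: reachable spaces.* The vectors $D_ae$ are orthogonal, have norm $\sqrt n$, and contain $e$ in their span. So the image of $K_1$ has dimension $r-1$ and is $(1,0)$-reachable.

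If $L+s\le L_1$, the kernel of $K_{L+s}$ has codimension at most $1+2r^{L+s}\le3c_1n$ in $\mathbb R^n$. For $s\le s_0$, Lemmas 2.6 and 2.10 with $\eta=0$ therefore take us from degree $L$ to degree $L+s$, and multiply the dimension by at least $r^s/2$. A bounded number of such steps reaches any degree $L\le L_1$. Hence there is an $(n^C,0)$-reachable space $\mathcal U_L$ of degree $L$ with $\dim\mathcal U_L\ge cr^L$. The same holds for $A^*$.

*Step 2: proof of i).* Let $\gamma\in V$ and $\gamma K_L=f\in\mathcal U_L$. Substitute $A=J+G/\sqrt n$ in $\gamma D_{w_1}A\cdots AD_{w_t}e$, where $t\le L$. A term containing $J$ begins with a factor $\gamma M(u)e$ with $|u|<L$, and so vanishes. The expression thus equals $n^{-(t-1)/2}\gamma M(w)e$.

Choosing $\gamma$ of least norm for each $f$, we obtain a space $U\subset V$ of dimension at least $q$ on which
$$\gamma O_t=0\quad(t<L),\qquad\|\gamma O_L\|\ge n^{-L/2-C}\|\gamma\|.$$
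Let $U^*$ be the corresponding space for the matrices $O_t^*$.

For $\beta\in U^*$ and $\gamma\in U$ put $E=\Delta_\pi^{-1}\beta^\top\gamma$. Then $Ee=0$ and $\pi E=0$, so $\pi$ does not vary in the direction $E$. For $|w|=2L$,
$$\partial_Ep_\theta(w)=\sum_{w=uv,\ u,v\ne\emptyset}(\beta O^*_{|u|})(u)\,(\gamma O_{|v|})(v).$$
Only the splitting with $|u|=|v|=L$ survives, so $\partial_EH_L=(\beta O_L^*)^\top(\gamma O_L)$.

Suppose $\sigma_q(H_L)\le\eta$. Choose unit vectors $x=\beta O_L^*$ and $y=(\gamma O_L)^\top$ orthogonal to the first $q-1$ left and right singular vectors of $H_L$, respectively. Then $\|xH_L\|\le\eta$ and $\|H_Ly\|\le\eta$, while $\|E\|\le n^{L+C}$. By (2.8),
$$1=x(\partial_EH_L)y\le n^{L+C'}\eta,$$
with $C'$ independent of $\eta$. This is false for $\eta=n^{-L-C'-1}$, which proves i).

*Step 3: full rank.* Fix a constant $k$ with $2^k\dim\mathcal U_{L_1}\ge n$, and put $L_2=L_1+k+1$. Suppose that $\|xK_{L_2}\|\le\eta$ for a unit $x\in V$. We have $xG\in V$, and $I=\sum h_aD_a$ with $\|h\|=1$. Therefore $xGM(w)e=\sum_ah_a\,xM(aw)e$, and $\|xGK_{L_2-1}\|\le\eta$.

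The space $\mathcal L$ of Lemma 2.7 thus satisfies the hypothesis of Lemma 2.10, with the vectors $x$ and $xG/C$, at all degrees below $L_2$. After $k$ applications, $\mathcal L^k\mathcal U_{L_1}$ is $(n^{C'},\eta)$-reachable, with $C'$ independent of $\eta$. Its dimension is at least $n$, so it contains a unit element orthogonal to the image of $K_{L_2-1}$. Hence $n^{C'}\eta\ge1$. Taking $\eta=n^{-C'-1}$, we conclude that

$$(2.9)\qquad\|xK_{L_2}\|\ge n^{-C}\|x\|\qquad(x\in V).$$

*Step 4: proof of ii).* Write $L=L_2$. We have $O_{t+1}(\cdot,av)=B_aAO_t(\cdot,v)$, the columns of $O_t$ add up to $e$, and $Gy=\sqrt nA(y-Jy)$. By induction on $|w|\le L$, it follows that $M(w)e=O_Lh_w$ for some $h_w$ with $\|h_w\|_\infty\le C^Ln^{L/2}$. So (2.9) gives $\|xO_L\|\ge n^{-L/2-C}\|x\|$ on $V$.

A general row is $x=xQ+xJ$. Both $\|xJ\|$ and $\|xJO_L\|$ are at most $|xe|$, and $|xe|\le r^{L/2}\|xO_L\|$. Hence $\sigma_n(O_L)\ge n^{-L/2-C}$. The same holds for $O_L^*$.

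Finally, suppose $\sigma_n(A)\le\eta\le1/n$, with unit singular vectors $x$ and $y$. Then $\|Jy\|\le\eta+\|A-J\|=o(1)$. Applying (2.8) to $K=A$ and $E=x^\top y^\top Q$ gives $\frac12\le2n^C\eta$. So $\sigma_n(A)\ge n^{-C-1}$, and ii) follows from (2.1). ∎

In the other direction, about $r^L$ states suffice to imitate the process with accuracy $n^{-L}$. The point is to match all words of length $2L$, which would cost about $r^{2L}$ states with a Markov approximation.

**Theorem 2.12** Typically, for every $1\le L\le\log_rn$ and every $T$, there is a regular $\theta'$ with at most $6r^L$ states such that the laws of $Y_1^T$ under $\theta$ and $\theta'$ are within $\sqrt T\,n^{C-L}$ in total variation.

*Proof.* With $N=A-e\pi$, put $\kappa(w)=\pi B_{w_1}N\cdots NB_{w_t}e$. These are the Boolean cumulants of the process, in the sense of [16]. By Lemma 2.4, $|\kappa(w)|\le2\lambda^{|w|-1}$ with $\lambda=Cn^{-1/2}$. For $|w|\ge2$, the sum of $\kappa(w)$ over the first letter, or over the last, is zero. Expanding $A=e\pi+N$ at the last factor $e\pi$, or at the first, gives

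$$(2.10)\qquad p_\theta(w)=\sum_{w=uv,\ v\ne\emptyset}p_\theta(u)\kappa(v)=\sum_{w=uv,\ u\ne\emptyset}\kappa(u)p_\theta(v).$$

These identities also hold for any chain with initial law $\nu$ and transition matrix $e\nu+N'$, with $\nu,N'$ in place of $\pi,N$. We build such a chain whose cumulants $\kappa'$ equal $\kappa$ up to length $2L$ and vanish beyond.

*Construction.* Each state emits one fixed letter. The states are:

- a base state $a$ for each letter, emitting $a$;
- a state $[u]$ for $1\le|u|\le L$, emitting the last letter of $u$;
- states $(v,+)$ and $(v,-)$ for $2\le|v|\le L$, emitting the first letter of $v$.

There are at most $6r^L$ of them. Let $\mathbf 1_j$ be the unit row at the state $j$, and let $\epsilon=1/(8r^2)$. Put
$$d_a^\pm=\pm(\mathbf 1_a-\mathbf 1_r)\ \text{ for a letter }a,\qquad d_v^\pm=\mathbf 1_{(v,\pm)}-\mathbf 1_{v_1}\ \text{ for }|v|\ge2,$$
$$\nu=\sum_a\big((\kappa(a)-\epsilon)\mathbf 1_a+\epsilon\mathbf 1_{[a]}\big).$$
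The row of $N'$ at a base state is zero, and its row at $(av,\pm)$ is $\epsilon d_v^\pm$. Its row at $[u]$ is
$$\epsilon\sum_a(\mathbf 1_{[ua]}-\mathbf 1_a)+\sum_v|\kappa(uv)|\,\epsilon^{1-|uv|}\,d_v^{\,\mathrm{sgn}\,\kappa(uv)} .$$
The first sum is omitted when $|u|=L$. The second runs over nonempty $v$ of length $|u|-1$ or $|u|$.

Every row of $N'$ sums to zero. Its negative entries occur only at base states, and their total size is at most
$$r\epsilon+\sum_{t\ge2}2r^t(\lambda/\epsilon)^{t-1}=r\epsilon+o(1).$$
Since $\nu$ gives each base state mass at least $1/(2r)-\epsilon$, the matrix $A'=e\nu+N'$ is stochastic.

*Cumulants.* Let $B'$ be the emission matrix of this chain, and let $\varphi$ be the column of series $\sum_w(B'_{w_1}N'\cdots N'B'_{w_t}e)\,w$. If the state $j$ emits $a$, then $\varphi_j=a+a\,(N'\varphi)_j$. Write $\tilde v$ for $v$ with its last letter replaced by the letter $r$. By induction on $|v|$,
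$$d_v^\pm\varphi=\pm\epsilon^{|v|-1}(v-\tilde v).$$
Each word of length between 2 and $2L$ has exactly one splitting $uv$ of the kind used above. Unfolding the recursion along the states $[u]$ therefore gives
$$\sum_w\kappa'(w)w=\nu\varphi=\sum_a\kappa(a)a+\sum_{2\le|w|\le2L}\kappa(w)(w-\tilde w).$$
The terms in $\tilde w$ cancel on summing over the last letter, so $\kappa'$ is as required.

Let $p'$ be the output law. The second identity in (2.10) gives $\sum_ap'(aw)=p'(w)$. Hence every initial law $\nu A'^t$ produces $p'$, and so does their Cesàro limit $\pi'$, which is invariant.

*Distance.* Fix a sequence $y_1^T$, and let $q_t$ and $q_t'$ be the conditional probabilities of $y_t$ given $y_1^{t-1}$ under the two laws. By (2.10),
$$q_t=\kappa(y_t)+\sum_{j=2}^t\frac{\kappa(y_{t-j+1}^t)}{q_{t-1}\cdots q_{t-j+1}},$$
and $q'_t$ satisfies the same recursion with $j\le2L$. By induction $q_t,q_t'\ge1/(4r)$. Then $\Delta=\max_t|q_t-q_t'|$ satisfies
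$$\Delta\le\sum_{j>2L}2(4r\lambda)^{j-1}+\Delta\sum_{j\ge2}2(j-1)(4r)^j\lambda^{j-1}.$$
Thus $\Delta\le8(4r\lambda)^{2L}\le n^{C-L}$ for every sequence. By the chain rule and the $\chi^2$ bound, the relative entropy of the two laws of $Y_1^T$ is at most $4r^2Tn^{2(C-L)}$. Pinsker's inequality gives the stated bound.

To obtain a regular point, replace $A'$ by $(1-t)A'+te\pi'$ with $t>0$ small. This matrix has $\pi'$ as its only invariant law, so the law of $Y_1^T$ is continuous in the parameters there. Regular points are dense, and any sufficiently close one will do. ∎

## 3. Order Determination

How many observations are needed to find the order, and what does the estimator report before then? Theorems 2.11 and 2.12 answer both questions, once the likelihood has been related to the Hankel matrices.

**Definition 3.1** Put
$$h_{k,T}=\frac1T\sup_{\theta\in\Theta_k}\log p_\theta(Y_1^T),\qquad \mathrm{pen}(k,T)=(k+r)^3\log((k+r)T).$$
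Let $\hat n_T$ be the least maximizer of $Th_{k,T}-\mathrm{pen}(k,T)$ over all $k\ge1$. Let $T_o$ be the least time such that $\hat n_T$ equals the order for all $T\ge T_o$.

**Remark 3.2** The estimator of [1] has no penalty. Its justification is Corollary 3.4 there, which says that the limiting maximal likelihood is strictly largest at $k=n$. That statement fails for $k=n+1$ when the entries of the true parameter exceed twice the floor $\delta$ of [1]. Splitting one state into halves preserves the law and gives a limit of admissible parameters with $n+1$ states. Penalties of order $k^3\log T$ are the standard remedy [5], and the overestimation argument below follows [2], [5].

**Lemma 3.3** Put $\mathcal N_k=((k+r)T)^{(k+r)^2}$. For every $\mathcal E\subset\mathbf r^T$,
$$\sum_{y\in\mathcal E}\sup_{\theta\in\Theta_k}p_\theta(y)\le\mathcal N_k\sup P'[\mathcal E],$$
where $P'$ ranges over the models with $k$ states and arbitrary initial law.

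*Proof.* Replace each stochastic row $p$ of $\theta$, of dimension $d$, by the normalization of $(\lceil dTp_i\rceil)_i$. No entry decreases by more than a factor $1+1/T$. So $p_\theta(y)$ decreases by at most a factor $(1+1/T)^{2T}\le9$. The number of rounded models is at most $(kT+1)^{k(k+1)}(rT+1)^{kr}\le\mathcal N_k/9$. ∎

**Lemma 3.4** Let $n\ge1$ be arbitrary and $\theta\in\Theta_n$.

i) $P_\theta[\hat n_T>n]\le T^{-2}$.

ii) If all $a_{ij}\ge\delta>0$, $\sigma_q(H_L)\ge\sigma>0$ and $T\ge2L$, then
$$P_\theta[\hat n_T<q]\le4r^{2L}\exp\Big(2\,\mathrm{pen}(n,T)-\frac{T\delta^2\sigma^2}{32Lr^{2L}}\Big).$$

*Proof.* i) For $k>n$ we have $\mathrm{pen}(k,T)-\mathrm{pen}(n,T)\ge2\log\mathcal N_k$. So on $\{\hat n_T=k\}$, $p_\theta(Y_1^T)\le\mathcal N_k^{-2}\exp(Th_{k,T})$. By Lemma 3.3 this event has probability at most $1/\mathcal N_k$. Summing over $k$ gives i).

ii) We may assume $2\le q\le n$. Cut the sample into $b=\lfloor T/2L\rfloor\ge T/4L$ blocks of length $2L$, and let $\hat H_L(u,v)$ be the fraction of blocks equal to $uv$. Put $\mathcal E=\{\sigma_q(\hat H_L)>\sigma/2\}$ and $z=\sigma/(2r^L)$.

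Under $\theta$, reveal the states and outputs one block at a time. By Doeblin's contraction, the Doob martingale of $b\hat H_L(u,v)$ has increments at most $\sum_{j\ge0}(1-\delta)^j=1/\delta$. Outside $\mathcal E$, some entry of $\hat H_L-H_L$ has modulus at least $z$. Azuma's inequality gives
$$P_\theta[\mathcal E^c]\le2r^{2L}\exp(-b\delta^2z^2/2).$$

Now let $P'$ be any model with $q-1$ states. In $\hat H_L(u,v)$, replace the indicator that the second half of a block is $v$ by its conditional probability given the state at the end of the first half. The resulting matrix has rank at most $q-1$. Each of its entries differs from that of $\hat H_L$ by an average of $b$ martingale differences bounded by 1. Hence, with no mixing assumption,
$$P'[\mathcal E]\le2r^{2L}\exp(-bz^2/2).$$

On $\{\hat n_T<q\}$ we have $p_\theta(Y_1^T)\le\exp(\mathrm{pen}(n,T)+Th_{q-1,T})$. Sum this over the sequences in $\mathcal E$ with $\hat n_T<q$, using Lemma 3.3 and $\log\mathcal N_{q-1}\le\mathrm{pen}(n,T)$. Adding $P_\theta[\mathcal E^c]$ proves ii). ∎

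The Borel–Cantelli lemma now recovers the known qualitative statement.

**Corollary 3.5** At every regular point, $T_o<\infty$ almost surely.

No bound on $T_o$ can hold uniformly over the regular points of $\Theta_n$, since they accumulate at models of lower order. For most points, however, the answer is the same.

**Theorem 3.6** Fix $r\ge2$, and let $m(T)$ be as in (1.2). There are a constant $C$ and sets $\Omega_n\subset\Theta_n$ of regular points, with $\mu_n(\Omega_n)\to1$, such that the following holds for all large $n$ and all $\theta\in\Omega_n$.

i) With $P_\theta$-probability at least $1-C(\log n)/n$,
$$n^{\,2\log_rn-C}\le T_o\le n^{\,2\log_rn+C}.$$

ii) With the same probability,
$$m(T)/C\le\hat n_T\le C\,m(T)\qquad\text{for all }T\ge n.$$

iii) For every $T\le n^{2\log_rn-C}$ there is a regular $\theta'$, of order $n'\le\min\{n/2,\,Cm(T)\}$, such that every estimator $\tilde n$ based on $Y_1^T$ satisfies
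$$P_\theta[\tilde n>n']\le P_{\theta'}[\tilde n>n']+1/n .$$

*Proof.* Let $\Omega_n$ be the set of points for which $a_{ij}\ge n^{-4}$, $B$ is positive, $B_1$ has distinct diagonal entries, and Theorems 2.11 and 2.12 hold. Then $\mu_n(\Omega_n)\to1$. These points are regular by Theorem 2.11 ii) and (2.1).

Write $T=n^{2j}$, so that $m(T)=\min\{n,r^j\}$. We use repeatedly that $\sum_{T\ge n}T^{-2}\le2/n$. In particular, by Lemma 3.4 i), $\hat n_T\le n$ for all $T\ge n$, except with probability $2/n$.

Call $L\ge1$ *admissible* if $6r^L\le n/2$. By Theorem 2.12 there is a positive integer $C_1$ with the following property. For each admissible $L$, the law of the first $n^{2L-C_1}$ observations is within $1/n$ of their law under a regular model with at most $6r^L$ states. The choice $L=\lceil j+C_1/2\rceil$ is admissible in the range of iii), and proves iii).

Apply Lemma 3.4 i) to this smaller model. It shows that the event
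$$\{\hat n_T>6r^L\text{ for some }T\text{ with }n\le T\le n^{2L-C_1}\}$$
has $P_\theta$-probability at most $3/n$. Discard these $O(\log n)$ events. The largest admissible $L$ gives the lower bound in i). If $L=\lceil j+C_1/2\rceil$ is admissible, then $\hat n_T\le6r^L\le Cm(T)$. If it is not, then $m(T)\ge cn$, and $\hat n_T\le n$ suffices. This is the upper bound in ii).

Next apply Lemma 3.4 ii) with $\delta=n^{-4}$ and the singular value bounds of Theorem 2.11. For a suitable constant $C_2$, its right side is at most $T^{-2}$ whenever $T\ge n^{2L+C_2}$. So, after discarding $O(\log n)$ further events of probability at most $2/n$,
$$\hat n_T\ge cr^L\quad(T\ge n^{2L+C_2},\ 1\le L\le L_1),\qquad\hat n_T\ge n\quad(T\ge n^{2L_2+C_2}).$$
The second statement gives the upper bound in i). The first, with $L=\min\{L_1,\lfloor j-C_2/2\rfloor\}$, gives the lower bound in ii). If this $L$ is less than 1, then $m(T)\le C$, and $\hat n_T\ge1$ suffices. ∎

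Part iii) is the sense in which (1.1) and (1.2) are optimal. An estimator that reaches the order of $\theta$ substantially earlier overestimates, with nearly the same probability, the order of a smaller regular model depending on $\theta$.

**Remark** The same performance is possible in time polynomial in $T$. For each $L\le\min\{\log_rT,\,T/2\}$, count the singular values of $\hat H_L$ above $r^L(64L\log T/T)^{1/2}$. Take the largest count, or 1 if no count is positive. The martingale bound under $P'$ in Lemma 3.4 shows that this estimator overestimates with probability at most $4T^{-6}\le T^{-2}$ for $T\ge2$. It is at least $q$ on $\mathcal E$ once the threshold is below $\sigma/2$. The proof of Theorem 3.6 uses nothing else about $\hat n_T$, so the theorem holds for this estimator too. Spectral order estimators of this kind appear in [6].
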